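\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Sharp Fairness Audits under Unobserved Confounding,\\ Incomplete Records and Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a scarce resource reaches the people who need it is a counterfactual question, since need is hidden once the resource is given. Byun et al.\ (2024) bounded the treatment rate among the needy under arbitrary unobserved confounding, using data collected before the resource existed. Their theorem requires complete covariates and two exact stability conditions, and it is vacuous in their own application. We determine the exact identified set when the features in either sample are missing, censored or coarsened by an arbitrary mechanism, and the population drifts within prescribed likelihood-ratio bounds. The endpoints are given by alternating sums over nested sets, and the earlier theorem is a special case. Short-term follow-up, which is cut off by the confounded treatment itself, thereby becomes usable and can shrink the interval from $[0,1]$ to a point. For such data we solve for the bounds by a backward recursion. We also give finite-sample confidence intervals that need no margin condition, and show that their rate is minimax optimal for timestamp data.
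\end{abstract}

\section{INTRODUCTION}

An allocation system is hard to audit because the auditor sees less than the decision maker. Suppose that one group of patients receives a new drug less often than another. To call this inequitable, we would like to compare treatment rates among the patients who would have died without the drug. We cannot tell which treated patients these are, and physicians may have chosen them using signs that were never recorded.

Byun et al.\ (2024) made progress by using data from a period in which nobody was treated. Those data give the risk at each covariate value, and later data give the probability of treatment. The Fr\'echet inequalities then bound the overlap between need and treatment, however strong the confounding. This result has three limitations. First, it requires the covariates of the needy and the baseline risk to be exactly stable over time. Second, the covariates must be recorded for everyone in both periods. Third, it cannot use anything that happens after baseline, because a patient's untreated course is seen only until treatment or dropout. Baseline covariates seldom predict a rare outcome well, and in their study of Paxlovid the bounds are vacuous.

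We remove all three limitations. Theorem~\ref{thm:main} gives the exact identified set under arbitrary confounding, arbitrary coarsening of the features in both samples, and bounded drift. The problem no longer splits into covariate strata, since one record may belong to many strata. The number of needy individuals is also no longer identified, so the target is a ratio of two unknowns. We show that a single population minimizes both kinds of allocation error at once, treating the non-needy and missing the needy. Each minimum is an alternating sum over a chain of nested sets, and chains of bounded length do not suffice.

For follow-up data, Theorem~\ref{thm:rec} evaluates the bounds by a backward recursion. Theorem~\ref{thm:ci} gives confidence intervals that are valid at every sample size. Theorem~\ref{thm:minimax} shows that allowing for drift is also a statistical necessity. With timestamp data and an allowance of size $\eta$, the minimax error has order $\min\{1,1/(\eta\sqrt n)\}$. With no allowance, the sharp bound has no uniformly consistent estimator.

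Under exactly their data and assumptions, the bounds of Byun et al.\ are sharp. We improve their theorem by weakening its hypotheses and by extracting all the information from records that it must discard.

\section{RELATED WORK}

\textbf{Fairness and Causality}
Our target is the counterfactual true positive rate of Coston et al.\ (2020) and Mishler et al.\ (2021). Rambachan et al.\ (2022) bound such rates when the strength of confounding is restricted. Kallus et al.\ (2022) obtain sharp disparity bounds by combining two datasets that share fully observed proxies. The closest work is Byun et al.\ (2024), whose design and target we adopt.

\medskip\noindent\textbf{Partial Identification and Sensitivity Analysis}
Conditional Fr\'echet bounds are known to be sharp when two samples share complete covariates (Fan et al., 2014). Horowitz and Manski (2000) bound treatment effects with arbitrarily missing covariates. Describing incomplete data by containment and hitting probabilities goes back to Dempster (1967) and Artstein (1983). Random sets and optimal transport give general variational descriptions of identified sets (Beresteanu et al., 2011; Galichon and Henry, 2011; Fan et al., 2025), and our proof starts from such a duality.

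Among recent results, Tabri (2026) sharpens Fr\'echet--Hoeffding bounds using records with arbitrary observation patterns, given the population marginals. Franguridi and Liu (2025) apply transport to panels with attrition and a refreshment sample. Nutz and Wang (2022) solve transport on the line under an order constraint, for rewards that are supermodular in position. In our problem the variable that links the two samples is incomplete in both, and its law may differ between them. To our knowledge, the chain formula, the simultaneous attainment, the resulting recursion for the bounds and the minimax rate are new.

Likelihood-ratio bounds on drift follow Tan (2006), Nie et al.\ (2021) and Asiaee et al.\ (2026). Learning about the treated by subtracting the untreated from an unconfounded reference distribution is a familiar device (Tian and Pearl, 2000); Kawato (2026) develops related bounds with short-term outcomes. For inference, Levis et al.\ (2023) and Byun et al.\ (2024) use margin conditions. We take from Ji et al.\ (2023) the principle that any feasible dual solution yields a valid confidence bound.

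\section{PRELIMINARIES}

\paragraph{Notation}
Group membership is observed, and all statements are conditional on one group. We write $P_0,E_0$ for the pre-availability period and $P_1,E_1$ for the post-availability period. The treatment is $T\in\{0,1\}$, and $p_a=P_1(T=a)$. Throughout, $Y\in\{0,1\}$ stands for the \emph{untreated} potential outcome $Y(0)$, with $Y=1$ adverse. The features $V$ take values in a compact metric space $\cV$. They may include baseline covariates $X$ and the course that the individual would follow without treatment. Unbounded variables are covered by using the extended real line. We write $E[\xi;A]=E[\xi 1_A]$ and $x_\pm=\max\{\pm x,0\}$.

\paragraph{Availability of Features, Treatment and Outcome}
What is known about $V$ is described by a \emph{record} $R$, a random nonempty closed subset of $\cV$. A complete record is $R=\{V\}$. If some coordinates are missing, $R$ consists of all points that agree with the recorded ones. A time censored at $C$ gives $R=[C,\infty]$. We observe
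\[
(Y,R)\sim Q_0\ \text{ before availability},\qquad (T,R)\sim Q_1\ \text{ after availability}.
\]
Both $T$ and $R$ may depend in any way on $V$, on $Y$ and on each other. The coarsening mechanism may differ between the periods.

\section{ANALYSIS OF INEQUITY}

\subsection{Equity in Treatment Allocation}

\begin{definition}[Byun et al., 2024]
The treatment rate among the needy is $\psi=P_1(T=1\mid Y=1)$. The inequity between two groups is the absolute difference of their rates.
\end{definition}

\subsection{Partial Identification under Strong Assumptions}

Let $\mu(X)=P_0(Y=1\mid X)$ and $\pi(X)=P_1(T=1\mid X)$. Within a group, the result that we extend reads as follows.

\begin{proposition}[Byun et al., 2024, Theorem 1]\label{prop:old}
Suppose that $X$ is always observed and $\mu>0$. Suppose that the laws of $X\mid Y=1$ (covariate stability) and of $Y\mid X$ (stable baseline risk) are the same in both periods. Then
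\[
\frac{E_0(\pi+\mu-1)_+}{E_0\mu}\le\psi\le\frac{E_0\min\{\pi,\mu\}}{E_0\mu}.
\]
\end{proposition}

By Bayes' rule, these hypotheses force $(X,Y)$ to have the same law in both periods. The interval is $[0,1]$ whenever $\mu\le\pi\le1-\mu$.

\subsection{Sharp Identification under Arbitrary Confounding and Coarsening}

We make two assumptions.

\begin{assumption}[Consistency]\label{a:cons}
The outcome seen before availability is the untreated outcome, and $V\in R$ almost surely in both periods.
\end{assumption}

\begin{assumption}[Bounded Drift]\label{a:drift}
For given Borel functions $0\le\lambda\le\Lambda$ of $(Y,R)$ with $E_0\Lambda<\infty$, and every Borel $B\subset\cV\times\{0,1\}$,
\[
E_0[\lambda;(V,Y)\in B]\le P_1((V,Y)\in B)\le E_0[\Lambda;(V,Y)\in B].
\]
\end{assumption}

The setting of Proposition~\ref{prop:old} is $V=X$, $R=\{X\}$ and $\lambda=\Lambda=1$. If $X$ is always observed, let $w$ be the density of its post-availability law with respect to its pre-availability law. Taking $\lambda=\Lambda=w(X)$ drops covariate stability. Taking $\lambda=w(X)/\Gamma$ and $\Lambda=\Gamma w(X)$ also lets risks drift by a factor $\Gamma$. Note that the assumption covers every feature that the auditor includes in $V$.

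A \emph{compatible model} is a pair of laws, $P_0$ for $(V,Y,R)$ and $P_1$ for $(V,Y,T,R)$, that satisfies both assumptions and reproduces $Q_0$ and $Q_1$. We suppose throughout that one exists. The \emph{identified set} consists of the values of $\psi$ in compatible models with $P_1(Y=1)>0$.

For intuition, fix a region $A\subset\cV$. Count the treated individuals who are certainly in $A$, and subtract the largest number of needy individuals who could be in $A$. Any excess was treated without need. Now suppose that in a smaller region $B\subset A$ the untreated outnumber the non-needy. Some of the needy in $A$ must then have gone untreated, so the excess is larger than we first counted. The argument can be repeated inside $B$.

To formalize this, for $a,y\in\{0,1\}$ and Borel $A\subset\cV$ define the observable quantities\footnote{The nonempty closed subsets of $\cV$ form a compact metric space under the Hausdorff distance. The events below are analytic or co-analytic in this space, hence universally measurable.}
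\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi^+_{ay}(A)&=P_1(T=a,\ R\subset A)-E_0[\Lambda;\ Y=y,\ R\cap A\neq\emptyset],\\
\Phi^-_{ay}(A)&=E_0[\lambda;\ Y=y,\ R\cap A=\emptyset]-P_1(T=a,\ R\not\subset A).
\end{aligned}
\end{equation}
A \emph{layer} is a pair $A\supset B$. Its two \emph{gains} are $\Delta^\pm_{ay}(A,B)=\Phi^\pm_{a,1-y}(A)+\Phi^\pm_{1-a,y}(B)$. Put
\begin{equation}\label{eq:ell}
\ell_{ay}=\sup_{k\ge0}\ \sup_{A_1\supset B_1\supset\dots\supset A_k\supset B_k}\ \sum_{i=1}^k\max\{\Delta^+_{ay}(A_i,B_i),\Delta^-_{ay}(A_i,B_i)\}.
\end{equation}

\begin{theorem}[Sharp bounds under arbitrary confounding and coarsening]\label{thm:main}
Under Assumptions~\ref{a:cons} and~\ref{a:drift}:
\begin{enumerate}
\item[(i)] $\ell_{ay}$ is the minimum of $P_1(T=a,Y=y)$ over compatible models. Open sets suffice in \eqref{eq:ell}.
\item[(ii)] One compatible model attains both $\ell_{10}$ and $\ell_{01}$. One attains both $\ell_{11}$ and $\ell_{00}$.
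\item[(iii)] Let $\kappa^l=\ell_{11}+p_0-\ell_{00}$ and $\kappa^u=p_1-\ell_{10}+\ell_{01}$. Both are at least $E_0[\lambda Y]$. If both are positive, the identified set is exactly $[\psi^l,\psi^u]$, where
\begin{equation}\label{eq:psi}
\psi^l=\frac{\ell_{11}}{\ell_{11}+p_0-\ell_{00}},\qquad
\psi^u=\frac{p_1-\ell_{10}}{p_1-\ell_{10}+\ell_{01}}.
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. It minimizes the total error $P_1(T\ne Y)$ by duality. The level sets of a dual potential separate by parity into two chains, one for each kind of error. The least total error is therefore at most $\ell_{10}+\ell_{01}$, which forces both minima to be attained together.

Models for different groups can be chosen separately. The least inequity consistent with the data is thus the distance between the two groups' intervals.

\paragraph{Solution for follow-up data}
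Let $V=(Z_0,\dots,Z_H)$ be the untreated course, with $Z_0=X$ and $\cV$ a product of compact metric spaces with at least two points each. Pre-availability records are complete. A post-availability record shows $Z_0,\dots,Z_C$, where the arbitrary random time $C\in\{0,\dots,H\}$ marks treatment, dropout or the end of the audit. Take $\lambda=0$. This covers exact stability given $X$, because with $\Lambda=w(X)$ the upper inequality in Assumption~\ref{a:drift} compares two probability measures and must be an equality.

Let $\cF_j=\sigma(Z_0,\dots,Z_j)$ and $M^y_j=E_0[\Lambda1\{Y=y\}\mid\cF_j]$. Let $S^a_j$ be the density of $P_1(T=a,\,C\ge j,\,\cdot\,)$ with respect to $P_0$ on $\cF_j$. All of these are identified.

\begin{theorem}[Backward recursion]\label{thm:rec}
In this setting, fix $a,y$ and put $L_j=S^a_j-M^{1-y}_j$ and $U_j=M^y_j-S^{1-a}_j$. Define
\[
W_{H+1}=0,\qquad W_j=\operatorname{median}\{L_j,\ E_0[W_{j+1}\mid\cF_j],\ U_j\}.
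\]
Then
\[
\ell_{ay}=\sum_{j=0}^HE_0\big(L_j-E_0[W_{j+1}\mid\cF_j]\big)_+ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rec}. The process $W$ is the value of a Dynkin game (Neveu, 1975), and the link between such games and repeated switching is known (Hamad\`ene and Jeanblanc, 2007). For finite state spaces, the computation is one pass through the tree of histories.

The case $H=0$ uses only the data of Byun et al. Where $w>0$, define $\mu^\pm$ by $w\mu^+=M^1_0$ and $w(1-\mu^-)=M^0_0$. Assumption~\ref{a:drift} then says that $\mu^-\le P_1(Y=1\mid X)\le\mu^+$. Since $\ell_{ay}=E_0(L_0)_+$, we get
\[
\psi^l=\frac{E_1(\pi+\mu^--1)_+}{E_1(\pi+\mu^--1)_++E_1\min\{1-\pi,\mu^+\}},\qquad
\psi^u=\frac{E_1\min\{\pi,\mu^+\}}{E_1\min\{\pi,\mu^+\}+E_1(\mu^--\pi)_+}.
\]
Setting $\mu^\pm=\mu$ and $w=1$ recovers Proposition~\ref{prop:old}.

\paragraph{Estimation of the sharp bounds}
Return to general records, and let $\lambda\le1\le\Lambda$ be constants. We have $n$ independent observations from each period. Choose a class $\cA$ of Borel subsets of $\cV$. For each period, collect the events that appear in \eqref{eq:phi} for $A\in\cA$, adding $\{T=0\}$ and $\{T=1\}$ for the later period. Suppose that both collections have VC dimension at most $d$, with $d\ge1$, and meet the usual measurability conditions. For a level $\alpha\in(0,1)$ and the absolute constant $K$ of Lemma~\ref{lem:vc}, set
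\[
\eps=K\sqrt{\frac{d+\log(1/\alpha)}{n}},\qquad r(p)=\eps\,(p+\eps)^{1/4}.
\]
In \eqref{eq:phi}, replace each probability that is added by $\hat p-r(\hat p)$, and each that is subtracted by $\hat p+r(\hat p)$, where $\hat p$ is its empirical frequency. Let $\hat\ell_{ay}$ be the resulting supremum \eqref{eq:ell} over chains in $\cA$. Obtain $\hat\psi^l,\hat\psi^u$ from \eqref{eq:psi} by substituting $\hat\ell_{ay}$ and $\hat p_a+r(\hat p_a)$. If a ratio is undefined or outside $[0,1]$, use the trivial bound instead.

Say that the data have \emph{slack} $\eta\in[0,1)$ if they are also compatible with the narrower drift bounds $\lambda/(1-\eta)$ and $(1-\eta)\Lambda$. Slack $0$ always holds, and the estimator does not use $\eta$. For $k\in\{1,2,\dots,\infty\}$, let $b_k$ be the largest amount by which any $\ell_{ay}$ falls when \eqref{eq:ell} is restricted to chains in $\cA$ with at most $k$ layers.

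\begin{theorem}[Finite-sample confidence intervals]\label{thm:ci}
Suppose that $\eps\le1/2$, that $\kappa=\min\{\kappa^l,\kappa^u\}>0$, and that the data have slack $\eta$. With probability at least $1-\alpha$, the interval $[\hat\psi^l,\hat\psi^u]$ contains $[\psi^l,\psi^u]$ and
\[
\max\{\psi^l-\hat\psi^l,\ \hat\psi^u-\psi^u\}\le\frac1\kappa\inf_k\Big(b_k+150\,\Lambda\eps\min\{k,1/\eta\}\Big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:ci}, shows that slack makes the useful layers shrink geometrically. The estimation error then has order $n^{-1/2}$ however long the optimal chain is. A poor choice of $\cA$ widens the interval but does not affect coverage.

\paragraph{Optimality of the rate}
Consider \emph{timestamp data}. Here $V\in[0,1]$ is the time at which an untreated case would end, in death or recovery. Before availability $R=\{V\}$. Afterwards $R=[C,1]$, where $C$ is the last time at which the case was seen open and untreated. Let $\mathcal Q$ be the set of laws $(Q_0,Q_1)$ of such data that arise from a model without drift and have $P_0(Y=1)\ge1/4$.

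\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $0\le\eta\le1/13$, and define $\psi^u$ using $\lambda=1-\eta$ and $\Lambda=1/(1-\eta)$.
\begin{enumerate}
\item[(i)] Let $\cA$ consist of the intervals $(t,1]$ and $[t,1]$. For every law in $\mathcal Q$, with probability at least $1-\alpha$, we have $|\hat\psi^u-\psi^u|\le K_\alpha\min\{1,1/(\eta\sqrt n)\}$, where $K_\alpha$ depends only on $\alpha$.
\item[(ii)] For every estimator of $\psi^u$, there is a law in $\mathcal Q$ under which its error is at least $\min\{1/4,\ 1/(208\,\eta\sqrt n)\}$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:minimax} for the proof. At $\eta=0$ the lower bound is $1/4$ for every $n$.

\subsection{Sensitivity Analysis under Bounded Confounding}

Byun et al.\ also consider the restriction that, given $X$, the treatment probabilities of the needy and the non-needy differ by a factor of at most $\gamma\ge1$. For $q(X)=P_1(T=1,Y=1\mid X)$ and stable baseline risk, it reads $\mu(\pi-q)\le\gamma(1-\mu)q$ and $(1-\mu)q\le\gamma\mu(\pi-q)$. Equivalently,
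\begin{equation}\label{eq:gamma}
c_{1/\gamma}\le q\le c_\gamma,\qquad\text{where } c_\gamma=\frac{\gamma\pi\mu}{1+(\gamma-1)\mu}.
\end{equation}

\begin{corollary}[Sharp bounds with $\gamma$]\label{cor:gamma}
Suppose that $X$ is a coordinate of $V$ shown by every record, that $\lambda=\Lambda=w(X)$, and that $E_1\mu>0$. Let $q^l$ and $q^u$ be the function $q$ in models attaining $\ell_{11}$ and $\ell_{10}$, respectively. They are determined $P_1$-almost surely by $(Q_0,Q_1)$. If some compatible model satisfies \eqref{eq:gamma}, the identified set under \eqref{eq:gamma} is
\[
\left[\frac{E_1\max\{q^l,c_{1/\gamma}\}}{E_1\mu},\ \frac{E_1\min\{q^u,c_\gamma\}}{E_1\mu}\right].
\]
\end{corollary}

The proof is in Appendix~\ref{app:gamma}. Since $q^l$ and $q^u$ obey the Fr\'echet inequalities, for $w=1$ this interval lies inside the sensitivity bounds of Byun et al.\ at every $\gamma$.

\section{RESULTS}

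We illustrate the gain with exact calculations on constructed populations.

\subsection{Certifying Inequity with a Rare Outcome}

Two groups each have untreated mortality $1.2\%$, treatment rate $12\%$ and no informative baseline covariates. Proposition~\ref{prop:old} gives $[0,1]$ for both. Let $V$ indicate intensive care admission without treatment. Before availability, $2\%$ of each group is admitted, including everyone who dies. Afterwards $V$ is seen only for the untreated, and deaths are not observed. Suppose that untreated admitted patients make up $1.5\%$ of the first group and $0.5\%$ of the second.

Without drift, treated patients with $V=1$ must make up $0.5\%$ and $1.5\%$ of the two groups. The identified sets are $[0,5/12]$ and $[7/12,1]$. The inequity is therefore at least $1/6$, whatever the confounding.

The conclusion survives drift with $\Lambda=1/\lambda=1.1$. In the first group at least $1.5\%-0.88\%$ are needy and untreated, and at most $1.32\%$ are needy, so $\psi<0.531$. In the second at most $0.5\%$ are needy and untreated, and at least $(1.2/1.1)\%$ are needy, so $\psi>0.541$.

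\subsection{Long Chains Are Necessary}

\begin{proposition}\label{prop:long}
For every $m\ge2$ there are timestamp data, with $\lambda=\Lambda=1$, for which Proposition~\ref{prop:old} gives $[0,1]$ and the identified set is $\{0\}$. Restricting \eqref{eq:ell} to at most $k\le m$ layers gives an upper bound of at least $1-k/m$.
\end{proposition}

The construction is in Appendix~\ref{app:minimax}.

\section{DISCUSSION}

An audit based on pre-availability data needs neither complete records nor exact stability. Theorem~\ref{thm:main} gives everything that such data imply about the treatment rate among the needy, and early follow-up can make the answer decisive when baseline covariates say nothing. Some restrictions remain. Group membership, the earlier outcome and the later treatment must be observed. The drift bounds must be chosen from subject knowledge. Our confidence intervals use constant drift bounds, so they handle an unknown covariate shift only by absorbing it into those constants. Their optimality is proved only for timestamp data.

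\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel J. Math.} 46.

Asiaee, A., Pal, S., Beck, C., and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

Beresteanu, A., Molchanov, I., and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica} 79.

Byun, Y., Sam, D., Oberst, M., Lipton, Z. C., and Wilder, B. (2024). Auditing fairness under unobserved confounding. \emph{AISTATS}. arXiv:2403.14713.

Coston, A., Mishler, A., Kennedy, E. H., and Chouldechova, A. (2020). Counterfactual risk assessments, evaluation, and fairness. \emph{FAT*}.

Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. \emph{Ann. Math. Statist.} 38.

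Fan, Y., Sherman, R., and Shum, M. (2014). Identifying treatment effects under data combination. \emph{Econometrica} 82.

Fan, Y., et al. (2025). Partial identification in moment models with incomplete data via optimal transport. Preprint.

Franguridi, G., and Liu, L. (2025). Inference in partially identified moment models via regularized optimal transport. arXiv:2512.18084.

Galichon, A., and Henry, M. (2011). Set identification in models with multiple equilibria. \emph{Rev. Econ. Stud.} 78.

Hamad\`ene, S., and Jeanblanc, M. (2007). On the starting and stopping problem: application in reversible investments. \emph{Math. Oper. Res.} 32.

Har-Peled, S., and Sharir, M. (2011). Relative $(p,\eps)$-approximations in geometry. \emph{Discrete Comput. Geom.} 45.

Horowitz, J. L., and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{JASA} 95.

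Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kallus, N., Mao, X., and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. \emph{Management Sci.} 68.

Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L., and Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.

Li, Y., Long, P. M., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.} 62.

Mishler, A., Kennedy, E. H., and Chouldechova, A. (2021). Fairness in risk assessment instruments: post-processing to achieve counterfactual equalized odds. \emph{FAccT}.

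Neveu, J. (1975). \emph{Discrete-Parameter Martingales}. North-Holland.

Nie, X., Imbens, G., and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. Preprint.

Nutz, M., and Wang, R. (2022). The directional optimal transport. \emph{Ann. Appl. Probab.} 32.

Rambachan, A., Coston, A., and Kennedy, E. H. (2022). Counterfactual risk assessments under unmeasured confounding. Preprint.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Tabri, R. V. (2026). Sharp Fr\'echet--Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{JASA} 101.

Tian, J., and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Ann. Math. Artif. Intell.} 28.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
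\par}

\appendix
\section{Proofs of the Identification Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three standard facts.
\begin{itemize}
\item \emph{Kantorovich--Rubinstein duality} (Villani, 2009). On a compact metric space, the least expected distance over couplings of two probability laws is attained. It equals the supremum of the difference of their integrals over 1-Lipschitz functions.
\item \emph{Minimax} (Sion, 1958). Let a function on a product of two convex sets be affine and continuous in each argument, with the first set compact. Then the minimum over the first set and the supremum over the second commute.
\item \emph{Measurable selection.} A minimizer or maximizer of a continuous function over a nonempty closed set $r\subset\cV$ can be chosen as a Borel function of $r$.
\end{itemize}

\paragraph{Step 1: Every chain gives a valid bound.}
Fix a compatible model. Since $V\in R$, Assumption~\ref{a:drift} gives
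\begin{align*}
\Phi^+_{ay}(A)&\le P_1(T=a,V\in A)-P_1(Y=y,V\in A),\\
\Phi^-_{ay}(A)&\le P_1(Y=y,V\notin A)-P_1(T=a,V\notin A).
\end{align*}
Let $\xi=1\{T=a\}-1\{Y=1-y\}=1\{Y=y\}-1\{T=1-a\}$. For either sign and $A\supset B$,
\[
\Delta^\pm_{ay}(A,B)\le E_1[\xi;V\in A\setminus B]\le P_1(T=a,Y=y,V\in A\setminus B).
\]
The sets $A_i\setminus B_i$ of a chain are disjoint, so $\ell_{ay}\le P_1(T=a,Y=y)$.

Let $\ell^\circ_{ay}\le\ell_{ay}$ be the supremum \eqref{eq:ell} over open sets, and put $\ell^\circ=\ell^\circ_{10}+\ell^\circ_{01}\le1$. Steps 2 and 3 construct a compatible model with $P_1(T\ne Y)\le\ell^\circ$.

\paragraph{Step 2: A potential splits into two chains.}
Let $\cM_1$ be the set of probability laws of $(V,T,R)$ with $V\in R$ and $(T,R)\sim Q_1$. Let $\cM_0$ be the set of probability laws of $(V',Y,R')$ with $V'\in R'$, under which the law $\nu$ of $(Y,R')$ satisfies $\lambda\,dQ_0\le d\nu\le\Lambda\,dQ_0$. Both sets are convex. They are weakly compact, because the relation $v\in r$ is closed and inequalities between finite measures can be tested on nonnegative continuous functions.

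We claim that every continuous $F:\cV\times\{0,1\}\to\mathbb R$ with $|F(v,1)-F(v,0)|\le1$ for all $v$ satisfies
\begin{equation}\label{eq:claim}
\min_{m_1\in\cM_1,\ m_0\in\cM_0}\big\{E_{m_1}F(V,T)-E_{m_0}F(V',Y)\big\}\le\ell^\circ .
\end{equation}
Put $f_1=\min_{v\in R}F(v,T)$ and $f_0=\max_{v\in R}F(v,Y)$. Assumption~\ref{a:drift} implies $E_0\lambda\le1\le E_0\Lambda$. As $f_0$ is bounded, there is a threshold $c$ and a function $\rho\in[\lambda,\Lambda]$ of $(Y,R)$ with $E_0\rho=1$, such that $\rho=\Lambda$ on $\{f_0>c\}$ and $\rho=\lambda$ on $\{f_0<c\}$. Subtracting a constant from $F$ does not change \eqref{eq:claim}, so take $c=0$. Choose $d\nu=\rho\,dQ_0$, and let $V$ and $V'$ be a minimizer and a maximizer in their records. This gives members of $\cM_1$ and $\cM_0$, and shows that the left side of \eqref{eq:claim} is at most
\[
I=E_1f_1-E_0[\Lambda(f_0)_+]+E_0[\lambda(f_0)_-].
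\]

Consider the open sets $A^b_s=\{v:F(v,b)>s\}$. Then $f_1>s$ exactly when $R\subset A^T_s$, and $f_0>s$ exactly when $R\cap A^Y_s\ne\emptyset$. Write $\phi_b(s)=\Phi^+_{bb}(A^b_s)$ for $s\ge0$, and $\phi_b(s)=\Phi^-_{bb}(A^b_s)$ for $s<0$. These vanish for large $|s|$. Integrating over levels, and then writing $s$ as an integer plus $u\in[0,1)$, gives
\begin{align*}
I=\int_{\mathbb R}\big(\phi_0(s)+\phi_1(s)\big)\,ds
={}&\int_0^1\sum_{j\in\mathbb Z}\big[\phi_1(u+2j)+\phi_0(u+2j+1)\big]\,du\\
&+\int_0^1\sum_{j\in\mathbb Z}\big[\phi_0(u+2j)+\phi_1(u+2j+1)\big]\,du .
\end{align*}
The condition on $F$ gives $A^b_s\supset A^{1-b}_{s+1}$. The sets in the first sum therefore form a chain,
\[
\cdots\supset A^1_{u+2j}\supset A^0_{u+2j+1}\supset A^1_{u+2j+2}\supset\cdots .
\]
The levels $u+2j$ and $u+2j+1$ are both negative or both nonnegative. Each bracket in the first sum is thus $\Delta^-_{10}$ or $\Delta^+_{10}$ of a layer of this chain, and the sum is at most $\ell^\circ_{10}$. In the same way the second sum is at most $\ell^\circ_{01}$. This proves \eqref{eq:claim}.

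\paragraph{Step 3: Construction of the model.}
For an integer $N\ge1$, give $\cV\times\{0,1\}$ the metric $N\operatorname{dist}(v,v')+1\{b\ne b'\}$. Every 1-Lipschitz $F$ satisfies \eqref{eq:claim}. By the minimax theorem, a single pair $(m_1,m_0)$ makes the difference in \eqref{eq:claim} at most $\ell^\circ$ for all such $F$. By duality, $(V,T)$ and $(V',Y)$ then have a coupling with
\[
N\,E\operatorname{dist}(V,V')+P(T\ne Y)\le\ell^\circ .
\]
Attach $R$ and $R'$ using their conditional laws under $m_1$ and $m_0$. As $N\to\infty$, these joint laws have a weakly convergent subsequence. Its limit $m$ has marginals in $\cM_1$ and $\cM_0$. Under $m$ we have $V=V'$ almost surely and $m(T\ne Y)\le\ell^\circ$.

Let $P_1$ be the law of $(V,Y,T,R)$ under $m$. To define $P_0$, draw $(Y,R')$ from $Q_0$, and draw $V$ from its conditional law given $(Y,R')$ under $m$. On the $m$-null set where that conditional law is not carried by $R'$, use any Borel selection from $R'$. The pair $(P_0,P_1)$ reproduces $Q_0,Q_1$ and satisfies Assumption~\ref{a:cons}. If $\rho\in[\lambda,\Lambda]$ is the density of the $m$-law of $(Y,R')$ with respect to $Q_0$, then $P_1((V,Y)\in B)=E_0[\rho;(V,Y)\in B]$. So Assumption~\ref{a:drift} holds too.

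\paragraph{Step 4: Conclusion.}
In this model, Step 1 gives
\[
\ell^\circ\le\ell_{10}+\ell_{01}\le P_1(T=1,Y=0)+P_1(T=0,Y=1)\le\ell^\circ .
\]
Equality holds term by term, which proves (i) and (ii) for these two cells. Replacing $T$ by $1-T$ proves them for the other two.

In the two extremal models, $P_1(Y=1)$ equals $\kappa^u$ and $\kappa^l$, so both are at least $E_0[\lambda Y]$. In any compatible model, $\psi=q_{11}/(q_{11}+q_{01})$ with $q_{ay}=P_1(T=a,Y=y)$, and
\[
\ell_{11}\le q_{11}\le p_1-\ell_{10},\qquad \ell_{01}\le q_{01}\le p_0-\ell_{00}.
\]
Hence $\psi^l\le\psi\le\psi^u$, and the extremal models attain the endpoints. Their mixtures are compatible, and $\psi$ varies continuously along them. Every intermediate value is therefore attained. \qed

\subsection{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

By Assumption~\ref{a:drift}, the densities $S^a_j$ exist and $S^0_j+S^1_j\le M^0_j+M^1_j$. We choose versions with $L_j\le U_j$ everywhere, so that $L_j\le W_j\le U_j$. Set $L_{H+1}=U_{H+1}=0$. Stopping times take values in $\{0,\dots,H+1\}$, where $H+1$ means ``never''. Summing over their values gives
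\begin{equation}\label{eq:stop}
\begin{aligned}
E_0L_\sigma&=P_1(T=a,\sigma\le C)-E_0[\Lambda;Y=1-y,\sigma\le H],\\
-E_0U_\tau&=P_1(T=1-a,\tau\le C)-E_0[\Lambda;Y=y,\tau\le H].
\end{aligned}
\end{equation}
We first show that
\begin{equation}\label{eq:switch}
\ell_{ay}=\sup_k\ \sup_{\sigma_1\le\tau_1\le\dots\le\sigma_k\le\tau_k}\ \sum_{i=1}^kE_0[L_{\sigma_i}-U_{\tau_i}].
\end{equation}
Given stopping times, take $A_i=\{\sigma_i\le H\}$ and $B_i=\{\tau_i\le H\}$. These form a chain. Since $\sigma_i\le C$ implies $R\subset A_i$, and likewise for $\tau_i$, \eqref{eq:stop} gives ``$\ge$''.

For the converse, $\lambda=0$ makes $\Phi^-\le0$, so only the gains $\Delta^+$ matter. For open $A$, let $\sigma_A$ be the first $j$ at which every continuation of $(Z_0,\dots,Z_j)$ lies in $A$. It is a stopping time, because projections of the compact set $\cV\setminus A$ are closed. We have $\{\sigma_A\le C\}=\{R\subset A\}$ and $\{\sigma_A\le H\}=A$, and $A\supset B$ implies $\sigma_A\le\sigma_B$. Thus $\Delta^+_{ay}(A,B)=E_0[L_{\sigma_A}-U_{\sigma_B}]$. Theorem~\ref{thm:main}(i) now gives ``$\le$''.

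To evaluate \eqref{eq:switch}, put
\[
\beta^+_j=(L_j-E_0[W_{j+1}\mid\cF_j])_+,\qquad\beta^-_j=(E_0[W_{j+1}\mid\cF_j]-U_j)_+ .
\]
Then $W_j-E_0[W_{j+1}\mid\cF_j]=\beta^+_j-\beta^-_j$. For $\sigma\le\tau$ the event $\{\sigma\le j<\tau\}$ lies in $\cF_j$, so
\begin{equation}\label{eq:tele}
E_0[L_\sigma-U_\tau]\le E_0[W_\sigma-W_\tau]=E_0\sum_{\sigma\le j<\tau}(\beta^+_j-\beta^-_j).
\end{equation}
Summing over disjoint intervals gives $\ell_{ay}\le E_0\sum_j\beta^+_j$.

For equality, start from $\tau_0=0$. Let $\sigma_i$ be the first $j\ge\tau_{i-1}$ with $\beta^+_j>0$, and let $\tau_i$ be the first $j\ge\sigma_i$ with $\beta^-_j>0$. Then $W_{\sigma_i}=L_{\sigma_i}$ and $W_{\tau_i}=U_{\tau_i}$, so \eqref{eq:tele} is an equality. Since $\beta^+_j\beta^-_j=0$, the intervals $[\sigma_i,\tau_i)$ for $i\le H+1$ contain every $j$ with $\beta^+_j>0$ and no $j$ with $\beta^-_j>0$. \qed

\subsection{Proof of Corollary~\ref{cor:gamma}}\label{app:gamma}

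Take two compatible models and a Borel function $t(X)\in[0,1]$. In each period, weight the first model by $t(X)$ and the second by $1-t(X)$, and add them. The result is compatible, because $X$ is a function of the record and also of $V$. Its function $q$ is the corresponding mixture.

If some compatible $q$ exceeded $q^u$ on a set of positive probability, switching to that model on this set would push $P_1(T=1,Y=0)$ below $\ell_{10}$. So $q\le q^u$ almost surely, and similarly $q\ge q^l$. This proves that $q^l$ and $q^u$ are unique. Mixing the two extremal models produces every Borel $q$ between them. Intersecting this range with \eqref{eq:gamma} and using $\psi=E_1q/E_1\mu$ gives the result. \qed

\section{Proofs of the Estimation Results}

\subsection{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

We use a theorem of Li et al.\ (2001), in the form given by Har-Peled and Sharir (2011). There is an absolute constant $c$ with the following property. Let a class of events have VC dimension at most $d$, let $p,t,\delta\in(0,1/2]$, and let $nt^2p\ge c\,(d\log(1/p)+\log(1/\delta))$. Then with probability at least $1-\delta$, every event $O$ in the class satisfies $|\hat P(O)-P(O)|\le t\max\{P(O),p\}$.

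\begin{lemma}\label{lem:vc}
If $K$ is a large enough absolute constant and $\eps\le1/2$, then with probability at least $1-\alpha$ every event in the two collections, with probability $p$ and frequency $\hat p$, satisfies
\[
|\hat p-p|\le r(\hat p)\le\tfrac32\,\eps\,(p+\eps)^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2(1/\eps)\rceil$. For $1\le j\le J$, apply the cited theorem to each collection with parameters $2^{-j}$, $t_j=\eps2^{3j/4}/4\le1/2$ and $\delta_j=\alpha2^{-j-1}$. The sample size condition holds for large $K$, because
\[
nt_j^22^{-j}=K^2(d+\log(1/\alpha))\,2^{j/2}/16 .
\]
The failure probabilities sum to at most $\alpha$. Given $p$, choose $j\le J$ with $p\le2^{1-j}$ and $2^{-j}\le\max\{p,\eps\}$. Then
\[
|\hat p-p|\le t_j2^{1-j}\le\tfrac12\eps(p+\eps)^{1/4}\le\eps .
\]
So $p+\eps$ and $\hat p+\eps$ differ by a factor of at most 2, and both inequalities follow.
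\end{proof}

Work on the event of the lemma. Every substitution is conservative, so $0\le\hat\ell_{ay}\le\ell_{ay}$ and $\hat p_a+r(\hat p_a)\ge p_a$. This proves coverage. Each substitution changes a probability $p$ by at most $3\eps(p+\eps)^{1/4}\le4\eps$.

Fix $a,y$ and a chain in $\cA$ with at most $k$ layers. Give each layer the sign of its larger gain, and delete the layers whose gain is not positive. What remains is a chain with at least the same total gain. A gain involves four probabilities, with coefficients at most $\Lambda$. So $\hat\ell_{ay}$ is at least the total gain minus $16\Lambda\eps k$.

Now let $\eta>0$. Slack implies that for every Borel $A$,
\begin{equation}\label{eq:slack}
P_1(R\subset A)\le(1-\eta)\Lambda P_0(R\cap A\ne\emptyset),\qquad
\lambda P_0(R\cap A=\emptyset)\le(1-\eta)P_1(R\not\subset A).
\end{equation}

\emph{Layers of sign $+$.} Number them from the outside in. Put $u_j=P_1(R\subset A_j)$ and $h_j=P_0(R\cap A_j\ne\emptyset)$. The $j$th gain is positive and at most $u_j-\Lambda P_0(R\cap B_j\ne\emptyset)$. Since $A_{j+1}\subset B_j$, \eqref{eq:slack} gives
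\[
\Lambda h_{j+1}\le u_j\le(1-\eta)\Lambda h_j .
\]

\emph{Layers of sign $-$.} These occur only if $\lambda>0$. Number them from the inside out. Put $u_j=P_0(R\cap B_j=\emptyset)$ and $h_j=P_1(R\not\subset B_j)$. The $j$th gain is positive and at most $\lambda u_j-P_1(R\not\subset A_j)$. Since $B_{j+1}\supset A_j$, \eqref{eq:slack} gives
\[
h_{j+1}\le\lambda u_j\le(1-\eta)h_j .
\]

In both cases $u_j,h_j\le(1-\eta)^{j-1}$. The same bound therefore holds for the $j$th gain and for its four probabilities. Keep only the first $J'=\lceil\eta^{-1}\log(1/\eps)\rceil$ layers of each sign, which loses at most $2\eps/\eta$. The substitutions in the retained layers lose at most
\[
24\Lambda\eps\sum_{j=1}^{J'}\big((1-\eta)^{(j-1)/4}+\eps^{1/4}\big)\le24\Lambda\eps\Big(\frac4\eta+\frac2\eta\Big),
\]
where we used $(1+\log(1/\eps))\eps^{1/4}\le2$. Taking the supremum over chains gives
\[
\ell_{ay}-\hat\ell_{ay}\le b_k+146\,\Lambda\eps\min\{k,1/\eta\}.
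\]

Finally, let $e=b_k+150\Lambda\eps\min\{k,1/\eta\}$. Each of $\psi^u$ and $1-\psi^l$ has the form $x/(x+z)$ with $x,z\ge0$ and $x+z\ge\kappa$. Its estimate uses $\hat x\in[x,x+e]$ and $\hat z\in[(z-e)_+,z]$. If $\hat x+\hat z>0$, then
\[
\frac{\hat x}{\hat x+\hat z}-\frac x{x+z}=\frac{\hat x(z-\hat z)+\hat z(\hat x-x)}{(\hat x+\hat z)(x+z)}\in\Big[0,\frac e\kappa\Big].
\]
Otherwise $x=0$ and $\kappa\le z\le e$, so the trivial bound is within $e/\kappa$. \qed

\subsection{Proofs of Theorem~\ref{thm:minimax} and Proposition~\ref{prop:long}}\label{app:minimax}

\paragraph{Upper bound.}
Replace each set $A$ in a chain by $\{v:[v,1]\subset A\}$, which belongs to $\cA$. This preserves inclusions, leaves the event $[C,1]\subset A$ unchanged, and shrinks $A$. No $\Phi^\pm_{ay}$ decreases, so $b_\infty=0$. The dimension $d$ is bounded by an absolute constant. Every law in $\mathcal Q$ has slack $\eta$ and $\kappa\ge\lambda/4\ge3/13$. Part (i) follows from Theorem~\ref{thm:ci}, together with the fact that the error never exceeds 1, which also covers $\eps>1/2$.

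\paragraph{A family of laws.}
Let $m\ge2$. Fix $2m+2$ increasing points of $[0,1]$, and refer to them by their indices $0,\dots,2m+1$. For $\delta\in[0,1/(4m)]$, define the observed laws by the following table, where $1\le i\le m$.
\[
\begin{array}{l|cccc}
\text{time ($V$ or $C$)}&0&2i-1&2i&2m+1\\\hline
Y\text{ under }Q_0&0&0&1&0\\
\text{mass under }Q_0&1/4&1/(4m)&1/(4m)&1/4\\\hline
T\text{ under }Q_1^\delta&0&1&0&0\\
\text{mass under }Q_1^\delta&1/4+\delta&1/(4m)&1/(4m)&1/4-\delta
\end{array}
\]
Let $Y$ be the function of $V$ shown in the table. At $\delta=0$, setting $V=C$ gives a model without drift. At $\delta=1/(4m)$, set $V=C+1$ when $1\le C\le2m$ and for a mass $\delta$ of those with $C=0$, and set $V=C$ otherwise. This model also has no drift, and in it $T=Y$. So $\ell_{10}=\ell_{01}=0$ and $\psi^u=1$ at this endpoint. Mixing the two models shows that the whole family lies in $\mathcal Q$.

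Let $I_j$ be the closed interval from the $j$th point to the right end of $[0,1]$. At $\delta=0$,
\begin{align*}
\Phi^+_{11}(I_{2i-1})&=-(\Lambda-1)\frac{m-i+1}{4m}\ge-\frac{\Lambda-1}4&&(1\le i\le m+1),\\
\Phi^+_{00}(I_{2i})&=\frac1{4m}-(\Lambda-1)\Big(\frac{m-i}{4m}+\frac14\Big)\ge\frac1{4m}-\frac{\Lambda-1}2&&(1\le i\le m).
\end{align*}
The chains $I_1\supset\dots\supset I_{2m}$ and $I_2\supset\dots\supset I_{2m+1}$ therefore give
\begin{equation}\label{eq:zero}
\min\{\ell_{10},\ell_{01}\}\ge\tfrac14-\tfrac34m(\Lambda-1)\qquad\text{at }\delta=0 .
\end{equation}

\paragraph{Lower bound.}
For $\eta>0$ take $m=\lfloor(1-\eta)/(6\eta)\rfloor$, so that $m\ge2$ and $m\ge1/(13\eta)$. For $\eta=0$ take any $m\ge4\sqrt n$. In both cases $m(\Lambda-1)\le1/6$. Since $p_1=1/4$, \eqref{eq:zero} gives $\psi^u\le1/2$ at $\delta=0$.

Divide $[0,1/(4m)]$ into $N=\lceil2\sqrt n/m\rceil$ equal steps, each of length $s\le1/(8\sqrt n)$. Across some step, $\psi^u$ changes by at least $1/(2N)$. The laws at the ends of this step share $Q_0$. Their post-availability laws differ only at two atoms, of masses at least $1/4$ and $1/8$. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is at most $12s^2\le3/(16n)$. By Pinsker's inequality, the two laws of the full sample are within total variation distance $\sqrt{3/32}<1/3$. So under one of them, any estimator errs by at least
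\[
\frac1{4N}\ge\min\Big\{\frac14,\frac m{16\sqrt n}\Big\}\ge\min\Big\{\frac14,\frac1{208\,\eta\sqrt n}\Big\}
\]
with probability at least $1/3$. This proves Theorem~\ref{thm:minimax}. \qed

\paragraph{Proof of Proposition~\ref{prop:long}.}
Take $\delta=0$ and $\lambda=\Lambda=1$. There are no baseline covariates and $\pi=\mu=1/4$, so Proposition~\ref{prop:old} gives $[0,1]$. By \eqref{eq:zero}, $\ell_{10}=p_1$, so $\psi^u=0$. At $\delta=1/(4m)$ every gain for the cells $(1,0)$ and $(0,1)$ is at most $0$. Moving to $\delta=0$ changes only the one probability in each gain that involves $T=0$, and by at most $1/(4m)$. So $k$ layers give at most $k/(4m)$ for each of these cells. Substituting in \eqref{eq:psi} yields an upper bound of at least $1-k/m$. \qed

\end{document}
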